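# A Short Proof of the Shifting Regret Bounds for Sparse Linear Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the shifting regret bounds of Zhai, Koriche, Wang and Gao for gradient descent on the regularized hinge loss (GD-LC) and for its sparse variant (SALC). One potential, summed once, covers three step-size schedules and the truncation step. The bounds for constant step-sizes and for the step-size $1/(\lambda t)$ follow with their original constants, and the bound for SALC follows with two terms removed. The bound stated for the step-size $\eta/\sqrt t$ is false, as we show by a one-dimensional example. We prove it with an additive correction of optimal order that depends on neither the horizon nor the comparators. We also prove that no correction is needed when the horizon is long or the comparators are not too small.**

***Index Terms*—shifting regret, online gradient descent, potential function, sparse online learning.**

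## I. Introduction

An online linear classifier working on a drifting stream is naturally compared with a moving sequence of hyperplanes. Its excess loss against such a sequence is called the *shifting regret*. Zhai *et al.* [1] studied this quantity for gradient descent on the regularized hinge loss. Their main theorem states one bound for each of three step-size schedules. A second theorem extends the constant step-size bound to a classifier that sets small weights to zero.

The analysis in [1] expands and sums squared distances separately for each schedule, and starts again for the sparse classifier. Its longest part concerns the schedule $1/(\lambda t)$. There the boundary term is controlled through an averaged comparator, Jensen's inequality, the arithmetic-geometric mean inequality, the reverse triangle inequality and a double sum. Our contributions are as follows.

1) We derive all the bounds from a single inequality with a three-step proof. The boundary estimate for $1/(\lambda t)$ becomes the one line (9).
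2) We show that truncation needs no separate analysis. The same inequality gives a stronger bound than Theorem 2 of [1].
3) We show that the bound of [1] for $\eta/\sqrt t$ is false as stated, so this part of the theorem cannot be proved verbatim. We prove a corrected bound that keeps the advertised rate, and give conditions under which the original bound holds.

Section II fixes the notation. Sections III and IV treat GD-LC and SALC, with two short proofs in Appendices A and B. These parts form the complete argument and rely on no cited result. Section V gives the counterexample, Section VI discusses earlier work, and Section VII concludes.

## II. Notation and Problem Definition

All norms are Euclidean. In round $t$ the learner chooses $w_t\in\mathbb R^d$ and receives an example $(x_t,y_t)$ with $\|x_t\|\le R$ and $y_t\in\{-1,+1\}$. For a fixed $\lambda>0$, the loss is

$$f_t(w)=\frac\lambda2\|w\|^2+\max\{0,\,1-y_tw^\top x_t\}.$$

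For arbitrary comparators $u_1,\dots,u_T\in\mathbb R^d$, let

$$\mathrm{Regret}^T=\sum_{t=1}^T\bigl(f_t(w_t)-f_t(u_t)\bigr),\qquad \mathcal S_T=\sum_{t=1}^{T-1}\|u_t-u_{t+1}\|,\qquad U=\max_t\|u_t\|.$$

We write $B=R/\lambda$ and set $u_{T+1}=u_T$.

Let $\gamma_t=1$ if $y_tw_t^\top x_t<1$ and $\gamma_t=0$ otherwise, and let $g_t=\lambda w_t-\gamma_ty_tx_t$. The hinge loss at $u$ is at least $\gamma_t(1-y_tu^\top x_t)$, with equality at $u=w_t$. This gives the strong convexity inequality

$$f_t(w_t)-f_t(u)\le g_t^\top(w_t-u)-\frac\lambda2\|w_t-u\|^2. \tag{1}$$

## III. GD-Based Linear Classifiers (GD-LC)

Fix step-sizes $1/\lambda\ge\eta_1\ge\eta_2\ge\dots>0$ and start from $w_1=0$. The gradient step in round $t$ produces

$$z_{t+1}=w_t-\eta_tg_t=(1-\lambda\eta_t)w_t+\eta_t\gamma_ty_tx_t. \tag{2}$$

GD-LC takes $w_{t+1}=z_{t+1}$. To cover SALC at the same time, the two lemmas below allow any $w_{t+1}$ with

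$$\|w_{t+1}\|\le\|z_{t+1}\|,\qquad \|w_{t+1}-z_{t+1}\|\le\epsilon. \tag{3}$$

Thus GD-LC is the case $\epsilon=0$.

We measure progress by the potential $P_t=\phi(w_t,u_t)$, where

$$\phi(w,u)=\tfrac12\|w\|^2-w^\top u=\tfrac12\|w-u\|^2-\tfrac12\|u\|^2. \tag{4}$$

The first form shows that $\phi(w,\cdot)$ is $\|w\|$-Lipschitz. The second shows that $\phi(w,u)\ge-\frac12\|u\|^2$ for every $w$.

**Lemma 1.** *Let $\delta_t=1/\eta_t-1/\eta_{t-1}$, with $1/\eta_0=0$. If (2) and (3) hold and $\|w_t\|\le B$ for all $t$, then*

$$\mathrm{Regret}^T\le\frac{B\mathcal S_T}{\eta_T}+\sum_{t=1}^T\Bigl(\frac{\eta_t}2\|g_t\|^2+\frac{\epsilon U}{\eta_t}\Bigr)+E, \tag{5}$$

*where*

$$E=\sum_{t=1}^Te_t-\frac{P_{T+1}}{\eta_T},\qquad e_t=\delta_tP_t-\frac\lambda2\|w_t-u_t\|^2.$$

*Proof.* See Appendix A. □

**Lemma 2.** *Under (2) and (3), $\|w_t\|\le B$ and $\|g_t\|\le2R$ for all $t$.*

*Proof.* By (2), $z_{t+1}$ is a convex combination of $w_t$ and $\gamma_ty_tx_t/\lambda$, and the latter has norm at most $B$. The first claim follows from (3) by induction. Then $\|g_t\|\le\lambda B+R=2R$. □

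Only the remainder $E$ is left to estimate for each schedule.

**Theorem 1.** *For all examples and comparators, GD-LC satisfies the following bounds.*

1) *If $\eta_t=1/(\lambda t)$, then*
$$\mathrm{Regret}^T\le2RT\mathcal S_T+\frac{2R^2}\lambda(1+\ln T).$$

2) *If $\eta_t=\eta/\sqrt t$ with $0<\eta<1/\lambda$, then*
$$\mathrm{Regret}^T\le\frac{R\sqrt T}{\lambda\eta}(\mathcal S_T+U)+4\eta R^2\sqrt T+\frac{R^2}{8\lambda^3\eta^2}.$$

3) *If $\eta_t=\eta$ with $0<\eta<1/\lambda$, then*
$$\mathrm{Regret}^T\le\frac R{\lambda\eta}(\mathcal S_T+U)+2\eta R^2T.$$

*Proof.* See Appendix B. □

**Remarks** Parts 1 and 3 are exactly those of [1, Theorem 1]. Part 2 differs only by its last term, which is examined in Section V.

The tuned rates of [1] follow under the conventions implicit there: $R$, $\lambda$ and $U$ are fixed, $\mathcal S_T$ is bounded away from zero, and the chosen $\eta$ is below $1/\lambda$. Taking $\eta=\Theta(\sqrt{\mathcal S_T})$ in part 2 gives $O(\sqrt{T\mathcal S_T})$, since the added term is then $O(1)$. Taking $\eta=\Theta(\sqrt{\mathcal S_T/T})$ in part 3 gives the same rate. When the two main terms of each bound are balanced, their sum is smaller in part 3 by a factor of $\sqrt2$.

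## IV. The Sparse Approximated Linear Classifier (SALC)

SALC [1] performs the step (2) with a constant $\eta\in(0,1/\lambda)$. It then obtains $w_{t+1}$ by zeroing entries of $z_{t+1}$, smallest in magnitude first. It continues as long as the removed part has norm at most $\epsilon$ and at least $\kappa$ non-zero entries remain, where $\kappa$ is a parameter. If nothing can be removed, then $w_{t+1}=z_{t+1}$. Zeroing entries cannot increase the norm, so (3) holds.

**Theorem 2.** *With $\epsilon=\rho\eta^2$ and $\rho\ge0$, SALC satisfies*

$$\mathrm{Regret}^T\le\frac R{\lambda\eta}(\mathcal S_T+U)+(2R^2+\rho U)\eta T.$$

*Proof.* Since $P_1=0$ and $\delta_t=0$ for $t\ge2$, every $e_t$ is at most $0$. Hence $E\le-P_{T+1}/\eta\le BU/\eta$ by (4) and Lemma 2. Substitute this and $\|g_t\|\le2R$ into (5). □

**Remarks** The bound in [1, Theorem 2] is ours plus $\rho R\eta T/\lambda+\rho^2\eta^3T/2$, so that theorem and its rates follow. These two terms disappear because truncation can raise $\phi$ only through its linear part.

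## V. A Counterexample for the Step-Size $\eta/\sqrt t$

For $\eta_t=\eta/\sqrt t$, the claim in [1] is that GD-LC always satisfies

$$\mathrm{Regret}^T\le\frac{R\sqrt T}{\lambda\eta}(\mathcal S_T+U)+4\eta R^2\sqrt T. \tag{6}$$

Its derivation [1, Appendix B, Case 2] replaces the weight $\sqrt t$ by $\sqrt T$ in two sums whose terms can be negative. The following adaptation of an example of Orabona and Pál [2] shows that the conclusion fails too.

**Proposition 1.** *Let $d=1$, $\lambda\ge R^2>0$, $T=2n$ and $\eta=1/(192\lambda\sqrt n)$. Take $x_t=R$ and $u_t=0$ for all $t$, with $y_t=+1$ for $t\le n$ and $y_t=-1$ for $t>n$. Then GD-LC with $\eta_t=\eta/\sqrt t$ has*

$$\mathrm{Regret}^T\ge\frac{\eta R^2n^{3/2}}{12}=\frac1{12\cdot192^3}\cdot\frac{R^2}{\lambda^3\eta^2}.$$

*In particular, (6) fails for every $n\ge68$.*

*Proof.* We have $\sum_{s\le T}\eta_s\le2\eta\sqrt T$. So (2) gives $|w_t|\le2R\eta\sqrt T<1/R$, and every $\gamma_t$ equals $1$. Therefore

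$$w_t=R\sum_{s<t}\eta_sy_s-\lambda\sum_{s<t}\eta_sw_s,$$

and the second term is at most $4\lambda R\eta^2T$ in absolute value. Since $f_t(w_t)-f_t(0)\ge-Ry_tw_t$,

$$\begin{aligned}
\mathrm{Regret}^T&\ge-R^2\sum_{s=1}^T\eta_sy_s\sum_{t=s+1}^Ty_t-4\lambda R^2\eta^2T^2\\
&=\eta R^2\Bigl(\sum_{s=1}^n\sqrt s-\sum_{s=n+1}^{2n}\frac{2n-s}{\sqrt s}-\frac{n^{3/2}}{12}\Bigr)\\
&\ge\eta R^2n^{3/2}\Bigl(\frac23-\frac12-\frac1{12}\Bigr)=\frac{\eta R^2n^{3/2}}{12}.
\end{aligned}$$

The right side of (6) is $4\eta R^2\sqrt{2n}$, which is smaller once $n>48\sqrt2$. □

**Remarks** The comparator $0$ is the best fixed predictor here, since $\sum_tf_t(u)\ge\sum_t(1-Ry_tu)=T$. The ratio of the two sides of (6) is unbounded in $n$, so no constant factor repairs (6). The example also shows that the additive term $R^2/(\lambda^3\eta^2)$ in Theorem 1 is tight in the worst case, up to an absolute constant.

The failure can occur only when the comparators are small and the horizon is short.

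**Proposition 2.** *For $0<\eta<1/\lambda$, inequality (6) holds as written if $U\ge R/(7\lambda)$ or if $\sqrt T\ge1/(16\lambda^3\eta^3)$.*

*Proof.* See Appendix C. □

## VI. Related Work

**Shifting regret** Herbster and Warmuth [3] obtained shifting bounds for linear predictors by keeping the iterates in a bounded set. Zinkevich [4, Theorem 2] proved the path-length bound for gradient descent with a constant step-size, and Zhang *et al.* [5, Theorem 1] give a compact version of his proof. That proof expands the squares so that $\|u_t\|^2$ cancels, so the potential (4) is implicit in it. For part 3 of Theorem 1 taken alone, our argument is a rearrangement of theirs. The simplification lies in keeping $\phi$ intact: this permits the estimate (9), absorbs truncation, and lets one summation serve every case.

Jacobsen and Cutkosky [6, Lemma 1] give a general mirror descent decomposition whose drift term is also linear in the comparator. Yuan and Lamperski [7] bound the dynamic regret for strongly convex losses under discounted step-sizes. Bansal and Gupta [8] survey potential-based proofs for gradient methods.

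**Regularized online classification** The fact that weight decay confines the iterates to a ball (Lemma 2) appears in the work of Kivinen *et al.* [9] and is also used in [1]. Offsetting the growth of $1/\eta_t$ by strong convexity is due to Hazan *et al.* [10], and underlies the analysis of Pegasos [11].

**Decreasing step-sizes** Orabona and Pál [2, Theorem 3] showed that unconstrained gradient descent on linear losses with step-size $1/\sqrt t$ can have regret of order $T^{3/2}$ against the origin. Proposition 1 transfers their construction to the regularized hinge loss. We know of no earlier correction of (6).

## VII. Conclusion

The shifting regret bounds for GD-LC and SALC follow from one inequality for a potential that is affine in the comparator. Two of the three GD-LC bounds of [1] are recovered exactly, and the SALC bound is improved. The remaining bound is false in general. It becomes true after adding a term of order $R^2/(\lambda^3\eta^2)$, which leaves its tuned rate unchanged.

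## Appendix A: Proof of Lemma 1

*Proof.* First, expanding $\phi(w_t-\eta_tg_t,u_t)$ gives

$$g_t^\top(w_t-u_t)=\frac{P_t-\phi(z_{t+1},u_t)}{\eta_t}+\frac{\eta_t}2\|g_t\|^2. \tag{7}$$

Second, by (3), passing from $z_{t+1}$ to $w_{t+1}$ does not raise the quadratic part of $\phi(\cdot,u_t)$, and raises its linear part by at most $\epsilon U$. As $\phi(w_{t+1},\cdot)$ is $B$-Lipschitz,

$$P_{t+1}\le\phi(z_{t+1},u_t)+\epsilon U+B\|u_t-u_{t+1}\|. \tag{8}$$

Third, combine (1), (7) and (8), and write $P_t/\eta_t=P_t/\eta_{t-1}+\delta_tP_t$:

$$f_t(w_t)-f_t(u_t)\le\frac{P_t}{\eta_{t-1}}-\frac{P_{t+1}}{\eta_t}+e_t+\frac{\eta_t}2\|g_t\|^2+\frac{\epsilon U+B\|u_t-u_{t+1}\|}{\eta_t}.$$

Summing over $t$, with $1/\eta_0=0$ and $1/\eta_t\le1/\eta_T$, gives (5). □

## Appendix B: Proof of Theorem 1

*Proof.* Lemmas 1 and 2 with $\epsilon=0$ give

$$\mathrm{Regret}^T\le\frac{B\mathcal S_T}{\eta_T}+2R^2\sum_{t=1}^T\eta_t+E.$$

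**Case 1:** $\eta_t=1/(\lambda t)$. Here $\delta_t=\lambda$ for all $t$. By (4) and the two properties stated after it,

$$e_t=-\frac\lambda2\|u_t\|^2\le\lambda\,\phi(w_{T+1},u_t)\le\lambda P_{T+1}+R\,\mathcal S_T, \tag{9}$$

since $\|u_t-u_{T+1}\|\le\mathcal S_T$. As $1/\eta_T=\lambda T$, summing gives $E\le RT\mathcal S_T$. The bound follows from $\sum_{t\le T}1/t\le1+\ln T$.

**Case 2:** $\eta_t=\eta/\sqrt t$. Put $v=w_t-u_t$. Then $P_t=w_t^\top v-\frac12\|w_t\|^2$, and maximizing over $v$ gives

$$e_t=\delta_tw_t^\top v-\frac\lambda2\|v\|^2-\frac{\delta_t}2\|w_t\|^2\le\frac{\delta_t(\delta_t-\lambda)}{2\lambda}\|w_t\|^2. \tag{10}$$

In particular $e_1\le0$. For $t\ge2$, the definition of $\delta_t$ and the update (2) give

$$\delta_t\le\frac1{2\eta\sqrt{t-1}},\qquad\|w_t\|\le R\sum_{s<t}\eta_s\le2R\eta\sqrt{t-1},\qquad\text{so}\quad\delta_t\|w_t\|\le R. \tag{11}$$

Thus $e_t\le R^2/(2\lambda)$. Moreover, $e_t>0$ requires $\delta_t>\lambda$, and hence $1\le t-1<1/(2\lambda\eta)^2$. Therefore $\sum_te_t\le R^2/(8\lambda^3\eta^2)$. The bound follows from $-P_{T+1}\le BU$ and $\sum_{t\le T}\eta_t\le2\eta\sqrt T$.

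**Case 3:** $\eta_t=\eta$. Every product $\delta_tP_t$ is zero, so $E\le-P_{T+1}/\eta\le BU/\eta$. □

## Appendix C: Proof of Proposition 2

*Proof.* Suppose first that $U\ge B/7$. By (10) and (11),

$$e_t\le\frac{\delta_t}{2\lambda}\bigl(R-\lambda\|w_t\|\bigr)\|w_t\|\le\frac{\delta_tB^2}8,$$

which also holds for $t=1$. So $\sum_te_t\le B^2/(8\eta_T)$. With $r=\|w_{T+1}\|\le B$,

$$BU+P_{T+1}\ge(B-r)U+\frac{r^2}2\ge\frac12\Bigl(r-\frac B7\Bigr)^2+\frac{13B^2}{98}\ge\frac{B^2}8.$$

Hence $E\le BU/\eta_T$, and (5) gives (6).

Now suppose that $\sqrt T\ge1/(16\lambda^3\eta^3)$. If $\lambda\eta\ge1/2$, then Case 2 of Appendix B shows that no $e_t$ is positive, and (6) follows.

If $\lambda\eta<1/2$, use $R^2\ge\|g_t-\lambda w_t\|^2\ge\|g_t\|^2-2\lambda g_t^\top w_t$ to get

$$\lambda\bigl(\|w_{t+1}\|^2-\|w_t\|^2\bigr)=\eta_t\bigl(\lambda\eta_t\|g_t\|^2-2\lambda g_t^\top w_t\bigr)\le\eta_tR^2-\frac{\eta_t}2\|g_t\|^2.$$

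Summing from $w_1=0$ yields $\sum_t\frac{\eta_t}2\|g_t\|^2\le2\eta R^2\sqrt T$. Using this in (5) lowers the bound in part 2 of Theorem 1 by $2\eta R^2\sqrt T$. By the assumption on $T$, this saving is at least $R^2/(8\lambda^3\eta^2)$. □
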